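# The Exact Price of Error Feedback with Unbiased Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed distributed SGD can be run with or without error feedback (EF). Horváth and Richtárik (2021) argued that an unbiased compressor is better used without it. The plain method divides the compression parameter $\delta$ by the number of nodes $n$, whereas the guarantees for EF showed no such gain. That argument compares two upper bounds. We determine how far it can be taken by finding the worst-case iteration complexity of constant-stepsize EF with independent unbiased compressors. Under the assumptions of that paper, the linear rate of EF gains nothing from $n$, even with Rand-$K$ and identical data. On smooth problems, $\delta$ is divided by exactly $\sqrt n$. We prove this faster rate and match it with a one-dimensional strongly convex example, for which no quadratic can substitute. Our bounds are also tight in the gradient noise and the data heterogeneity. In the linear-rate regime, EF therefore costs a factor $\min\{n,\delta\}$ without smoothness and a factor $\min\{\sqrt n,\,1+\delta/\sqrt n\}$ with it.

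## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

in which node $i$ can compute stochastic gradients of the differentiable loss $f_i$ and sends them to a master in compressed form. We write $\kappa=L/\mu$ for the condition number, $\sigma^2$ for the gradient variance, $D$ for the heterogeneity of the data, and $\delta$ for the compression parameter. Section 2 gives the definitions.

**With or Without Error Feedback.** Distributed compressed SGD (DCSGD) discards the compression error. Error feedback (Seide et al., 2014) stores it and adds it to the next message. For independent unbiased compressors, Horváth and Richtárik (2021, Theorem 2) show that DCSGD reaches accuracy $\epsilon$ in

$$\tilde O\Big(\delta_n\kappa+\frac{\delta(D+\sigma^2)}{n\mu\epsilon}\Big)\ \text{ iterations},\qquad \delta_n:=1+\frac{\delta-1}{n}. \tag{2}$$

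The analyses of EF available to them had $\delta\kappa$ in place of $\delta_n\kappa$ and assumed smoothness (Stich and Karimireddy, 2019; Beznosikov et al., 2020). This comparison motivates their induced compressor, which removes the bias of a compressor so that EF can be dropped.

Stich (2020) and Gorbunov et al. (2020), using closely related measures of heterogeneity, sharpened the guarantee for EF to

$$\tilde O\Big(\delta\kappa+\frac{\sigma^2}{n\mu\epsilon}+\frac{\sqrt{L(\delta^2D+\delta\sigma^2)}}{\mu\sqrt\epsilon}\Big). \tag{3}$$

Neither term containing $\delta$ improves with $n$. Berg Thomsen et al. (2026) obtain a tight linear rate for EF that does not depend on $n$, but their worst case ranges over all contractive compressors. Independence has been exploited for other methods. Qian et al. (2020) reduce some, though not all, of the compression terms of error-compensated Katyusha, and Condat et al. (2022) treat methods that compress gradient differences. The lower bounds of He et al. (2023) apply to a broad class of algorithms, so they do not separate EF from DCSGD. To our knowledge, it was open whether the gap between (2) and (3) is real for unbiased compressors.

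**Contributions.**

- **A Faster Rate for EF.** On smooth problems we replace $\delta\kappa$ in (3) by $\delta+(1+\delta/\sqrt n)\kappa$, and we divide the last term by $\sqrt n$ (Theorem 1). The algorithm is unchanged.

- **A Matching Lower Bound.** Every term of the new rate is necessary for Rand-$K$, for every constant stepsize and every contractive scaling of the compressor (Theorem 2). In particular, $\sqrt n$ cannot be improved. The obstruction is nonlinear and does not occur on quadratics (Proposition 8).

- **No Speedup without Smoothness.** Under the assumptions that give (2), the linear term of EF is $\Theta(\delta\kappa)$ for every $n\ge 2$. In that setting the comparison of Horváth and Richtárik becomes a proved separation.

## 2 Error Feedback Gains a Factor $\sqrt n$, and No More

We first fix the compressors, methods and problem classes, and then state the matching bounds. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

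**Compression Operators.**

**Definition 1 (Unbiased Compressor).** We write $\mathcal C\in\mathbb U(\delta)$ if $\mathrm E[\mathcal C(x)]=x$ and $\mathrm E\|\mathcal C(x)\|^2\le\delta\|x\|^2$ for all $x$.

These classes grow with $\delta$, and we assume $\delta\ge4$. Each call to $\mathcal C$ uses fresh, independent randomness.

**Definition 2 (Random Sparsifier).** A random sparsifier is a map $\mathcal C(x)=\delta\, m\odot x$, where the mask $m\in\{0,1\}^d$ is independent of $x$, $\mathrm E[m_j]=1/\delta$ for all $j$, and $\mathrm{Cov}(\delta m)\preceq2(\delta-1)I$.

Random sparsifiers belong to $\mathbb U(\delta)$. Examples are Rand-$K$ with $\delta=d/K$ and masks with independent entries.

**The Two Methods.** Let $g_i^k$ be the stochastic gradient of node $i$ at $x^k$. DCSGD sets $x^{k+1}=x^k-\frac\eta n\sum_i\mathcal C(g_i^k)$. EF starts from $e_i^0=0$ and iterates

$$p_i^k=e_i^k+\eta g_i^k,\qquad \Delta_i^k=\alpha\,\mathcal C(p_i^k),\qquad e_i^{k+1}=p_i^k-\Delta_i^k,\qquad x^{k+1}=x^k-\frac1n\sum_{i=1}^n\Delta_i^k. \tag{4}$$

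The standard scaling is $\alpha=1/\delta$. Our lower bounds allow any $\alpha\in(0,2/\delta]$, which includes every scaling that makes a random sparsifier contractive.

Let $x^\star$ be the unique minimizer of $f$, and let $f^\star$ and $f_i^\star$ be the minimum values of $f$ and $f_i$. Let $0<\mu\le L$.

**Assumption 1 ($\mu$-quasi convexity).** For all $x$, we have $\langle\nabla f(x),x-x^\star\rangle\ge f(x)-f^\star+\frac\mu2\|x-x^\star\|^2$.

**Assumption 2 (gradient oracle).** Given the past, the $g_i^k$ are independent, with means $\nabla f_i(x^k)$ and variances at most $\sigma^2$.

**Assumption 3 (gradient growth).** For all $x$ and $i$, we have $\|\nabla f_i(x)\|^2\le2L(f_i(x)-f_i^\star)$ and $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$.

These are the assumptions of Horváth and Richtárik (2021), specialized to noise of bounded variance, so (2) holds under them. Let

$$D\ge\frac{2L}n\sum_i\big(f_i(x^\star)-f_i^\star\big),\qquad r^0\ge\|x^0-x^\star\|^2,\qquad Z:=\delta^2D+\delta\sigma^2,\qquad\rho:=\min\Big\{\frac{\eta\mu}2,\frac\alpha{12}\Big\}.$$

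We study two settings, each with its own constant $\Gamma$.

- **(A)** Assumptions 1–3 hold. Here $\Gamma:=\delta$.
- **(B)** In addition, $\nabla f$ is $L$-Lipschitz. Here $\Gamma:=1+\delta/\sqrt n$.

**Theorem 1 (Convergence of EF).** *Let $\mathcal C\in\mathbb U(\delta)$, $\alpha=1/\delta$ and $\eta\le c/(\Gamma L)$. Draw $\bar x^T$ from $x^0,\dots,x^T$ with probabilities $w_k\propto(1-\rho)^{-k}$. In both settings,*

$$\mathrm E[f(\bar x^T)-f^\star]\le C\Big[\Big(\frac1\eta+\delta L\Big)r^0e^{-\rho T}+\frac{\eta\sigma^2}n+\frac{\eta^2LZ}n\Big]. \tag{5}$$

To turn this into an iteration count, define

$$\eta_\star:=\min\Big\{\frac1{\Gamma L},\frac{n\epsilon}{\sigma^2},\sqrt{\frac{n\epsilon}{LZ}}\Big\},\qquad N:=\delta+\Gamma\kappa+\frac{\sigma^2}{n\mu\epsilon}+\frac{\sqrt{L(\delta^2D+\delta\sigma^2)}}{\mu\sqrt{n\epsilon}}. \tag{6}$$

With $\eta=c\eta_\star$ we have $1/\rho\le CN$. Hence, for $\epsilon\le c\mu r^0$, it takes at most $CN\log(\kappa N\mu r^0/\epsilon)$ iterations to reach accuracy $\epsilon$. Our main result is that no tuning does better.

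**Theorem 2 (Lower Bound for EF).** *Let $n\ge2$, $\kappa\ge64$, $D,\sigma^2\ge0$ and $0<\epsilon\le c\mu r^0$. Fix setting (A) or (B). For every $\eta>0$ and $\alpha\in(0,2/\delta]$, and in every sufficiently large dimension, there is a problem in that setting on which EF with any random sparsifier satisfies*

$$\mathrm E[f(x^k)-f^\star]>\epsilon\qquad\text{for all }\ k\le cN\log\frac{\mu r^0}\epsilon .$$

*In setting (B), every $f_i$ can be taken $L$-smooth and $\mu$-strongly convex. In setting (A) with $D=\sigma=0$, all $f_i$ can be taken equal.*

The bound holds at every iterate, so it covers both the last iterate and any iterate drawn with predetermined probabilities. It matches Theorem 1 up to an absolute constant once $(\mu r^0/\epsilon)^2\ge\kappa N$, which is the case for all small $\epsilon$.

**Corollary 3 (Price of EF).** *Let $D=\sigma=0$, $n\ge2$ and $\kappa\ge\max\{\delta,64\}$. For small $\epsilon$ and optimally tuned constant stepsizes, the iteration counts, in the worst case over problems and over $\mathbb U(\delta)$, are $\log(\mu r^0/\epsilon)$ times the following.*

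| Setting | DCSGD | EF | Ratio of the counts |
|---|---|---|---|
| (A) | $\Theta((1+\delta/n)\kappa)$ | $\Theta(\delta\kappa)$ | $\Theta(\min\{n,\delta\})$ |
| (B) | $\Theta((1+\delta/n)\kappa)$ | $\Theta((1+\delta/\sqrt n)\kappa)$ | $\Theta(\min\{\sqrt n,1+\delta/\sqrt n\})$ |

On smooth problems, DCSGD needs about $\delta$ nodes to recover the rate of uncompressed gradient descent, and EF needs about $\delta^2$. The gap is widest at $n=\delta$, where it is of order $\sqrt\delta$. With noise or heterogeneity the comparison eventually reverses, because the $\epsilon$-dependent terms of (6) are smaller than that of (2) as $\epsilon\to0$.

## 3 Hard Instances: Turning Momentum Against Error Feedback

Both constructions rest on the following description of EF. Put $\beta:=1-\alpha$ and $\gamma:=\alpha\eta$, and let $\xi_i^k:=\Delta_i^k-\alpha p_i^k$ be the compression noise. A symbol without its node index denotes the average over nodes.

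**Lemma 4.** *With $x^{-1}:=x^0$ and $\xi^{-1}:=0$, the iterates (4) satisfy*

$$x^{k+1}=x^k+\beta(x^k-x^{k-1})-\gamma g^k-(\xi^k-\xi^{k-1}). \tag{7}$$

Thus EF is the heavy-ball method with small friction $\alpha$, driven by differences of mean-zero noise. Mitliagkas et al. (2016) observed that random delays create momentum in asynchronous SGD, and differenced noise is familiar from sigma-delta modulation.

In the rest of this section, $n\ge2$, $\kappa\ge64$, $\alpha\le2/\delta$, and $\mathcal C$ is a random sparsifier.

**The Rectifier.** Split the nodes into pairs and give the members of each pair the signs $\nu_i=+1$ and $\nu_i=-1$. A leftover node gets $\nu_i=0$. On the real line, let

$$f_i(x)=\frac h2x^2+\frac h4\nu_i\,x|x|,\qquad h:=\frac L4. \tag{8}$$

Each $f_i$ has curvature in $[L/8,3L/8]$ and is minimized at $0$. Their average is the quadratic $\frac h2x^2$.

**Theorem 5.** *Suppose that $\gamma L\le4$ and $\eta\ge C\sqrt n/(\delta L)$. Then EF with exact gradients diverges on (8):*

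$$\mathrm E(x^k)^2\ge2^{\alpha k/72}(x^0)^2\qquad\text{for all }k\ge36/\alpha.$$

To see the mechanism, suppose that $x^k$ oscillates with amplitude $X$. A gradient that is linear in $x$ largely averages out in the error vector. The term $\nu_i|x|$ keeps its sign, so over $\delta$ rounds it builds errors of size $\eta L\delta X$. These cancel across nodes in expectation, but they are transmitted at independent times. The master therefore receives noise of size $\eta L\delta X/\sqrt n$, and the oscillation grows once this exceeds $X$. At $n=\delta$, EF diverges with stepsize $C/(\sqrt\delta L)$, while DCSGD converges with stepsize $1/(4L)$.

**The Frictionless Orbit.** The second construction places small bumps along an undamped oscillation so that they cancel the friction in (7).

**Theorem 6.** *Suppose that $\gamma L\le4$ and $\eta L\ge C\alpha$. For every $T$ there is a problem in setting (A), with identical $f_i$, exact gradients and $\|x^0-x^\star\|\le1$, on which $\mathrm E[f(x^k)-f^\star]\ge cL$ for all $k\le T$. If $\eta L\ge C$, then $f$ is also $L$-smooth and $\mu$-strongly convex.*

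The condition $\eta L\ge C$ reads $\gamma L\ge C(1-\beta)$. For the deterministic heavy-ball method with arbitrary initial velocity, failure in this range is known (Goujaud et al., 2023; Liu et al., 2026). Hernanz (2026) and Pasechnyuk-Vilensky and Takáč (2026) also study starts from rest. We give a direct construction because we need one that starts from rest, tolerates sparsification, and reaches the much lower threshold $\eta L\ge C\alpha$ in setting (A).

**The Remaining Terms.** Quadratics account for the other terms of (6).

**Lemma 7.** *Fix $T$. In each case below there is a problem with quadratic $f_i$ of curvature in $[\mu,L]$ and $\|x^0-x^\star\|\le1$ that has the stated property. In (i) and (ii), the $f_i$ are identical and the gradients are exact.*

*(i) If $\gamma L>4$, then $\mathrm E[f(x^k)-f^\star]\ge L/2$ for all $k$.*

*(ii) If $\gamma L\le4$, then $\mathrm E[f(x^k)-f^\star]\ge c\mu e^{-C\rho k}$ for all $k\le T$.*

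*(iii) If $\gamma L\le4$ and $D,\sigma^2$ are given, then $x^0=x^\star$ and $\mathrm E[f(x^k)-f^\star]\ge c(\eta\sigma^2+\eta^2LZ)/n$ for all $k\ge3/\rho$.*

## 4 Extensions

**Quadratics Do Not Show the Gap.** The nonlinearity of the local gradients in (8) is essential.

**Proposition 8.** *Suppose that, in setting (B), every $f_i$ is a convex quadratic with Hessian at most $LI$. Then (5) holds for all $\eta\le c/(\delta_nL)$.*

So on quadratics EF tolerates the stepsize of DCSGD up to a constant, however different the local Hessians are.

**Other Compressors.** Theorem 5 is not special to sparsification. Let $\mathcal C\in\mathbb U(\delta)$ attain its variance bound, so that $\mathrm E\|\mathcal C(x)\|^2=\delta\|x\|^2$ for all $x$, and place (8) in every coordinate. Summing the proof over coordinates gives the same growth for $\mathrm E\|x^k\|^2$.

**The Induced Compressor inside EF.** Horváth and Richtárik (2021, Theorem 3) show that Top-$K$, followed by Rand-$K$ on the residual, belongs to $\mathbb U(d/K)$. Theorem 1 applies to this operator. Their construction therefore improves the guarantee even when EF is kept: doubling the message size replaces (3) by (6).

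## 5 Conclusion

With independent unbiased compressors, the advantage of DCSGD over EF in the linear-rate regime is real, and its size depends on regularity. DCSGD divides $\delta$ by $n$. EF divides it by $\sqrt n$ on smooth problems and gains nothing under the growth condition alone.

Our lower bounds concern the expected error of the iterates of (4) with a constant stepsize. They do not cover stepsize schedules, averaged iterates or modified feedback rules. It remains open whether a schedule can overcome the $\sqrt n$ barrier.

# Appendix

## A Proofs

We take $x^\star=0$ and write $F^k=f(x^k)-f^\star$ and $\zeta_i^k=g_i^k-\nabla f_i(x^k)$. The operator $\mathrm E_k$ conditions on everything before round $k$. Note that $\alpha\le1/2$, so $\beta^j\ge4^{-\alpha j}$. From (4),

$$x^{k+1}=x^k-\alpha p^k-\xi^k,\qquad e_i^{k+1}=\beta p_i^k-\xi_i^k. \tag{9}$$

The vectors $\zeta_i^k$ and $\xi_i^k$, over all $i$ and $k$, have mean zero and are mutually uncorrelated. Moreover,

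$$\mathrm E\|\xi_i^k\|^2\le\alpha^2(\delta-1)\,\mathrm E\|p_i^k\|^2,\qquad \mathrm E\|\xi^k\|^2=\frac1{n^2}\sum_i\mathrm E\|\xi_i^k\|^2. \tag{10}$$

For a random sparsifier, (10) holds with equality in each coordinate. All second moments are finite, since Assumption 3 makes $\sqrt{f_i-f_i^\star}$ Lipschitz and hence the gradients grow at most linearly.

### A.1 Proof of Theorem 1

Here $\alpha=1/\delta$. For a random sequence $z$, let $\|z\|_w^2=\sum_{k\le T}w_k\mathrm E\|z^k\|^2$. We must bound $\bar F=\sum_kw_k\mathrm EF^k$. Note that $w_0\le e^{-\rho T}$.

Define the filter $(\mathsf Gz)^k=\sum_{j\le k}\beta^{k-j}z^j$ and the delay $(\mathsf qz)^k=z^{k-1}$, with $(\mathsf qz)^0=0$. Cauchy–Schwarz gives $\|(\mathsf Gz)^k\|^2\le\delta\sum_j\beta^{k-j}\|z^j\|^2$. Summing geometric series and using $\rho\le\alpha/12$, we get

$$\|\mathsf qz\|_w^2\le2\|z\|_w^2,\qquad\|\mathsf Gz\|_w^2\le2\delta^2\|z\|_w^2,\qquad\|\mathsf Gz\|_w^2\le2\delta\|z\|_w^2\ \text{ if the $z^k$ are orthogonal in $L^2$}. \tag{11}$$

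*Compression noise.* This step uses independence as in Qian et al. (2020, Lemmas 3.3 and 3.4). By (9), $p_i=\eta\mathsf Gg_i-\mathsf{qG}\xi_i$. Orthogonality and (10) give

$$\|\mathsf{qG}\xi_i\|_w^2\le\frac{\alpha\beta}{1-\rho-\beta^2}\|p_i\|_w^2\le\frac{\beta}{\beta+11/12}\|p_i\|_w^2\le\frac9{16}\|p_i\|_w^2.$$

Hence $\|p_i\|_w\le4\eta\|\mathsf Gg_i\|_w$. Assumption 3 gives $\frac1n\sum_i\|\nabla f_i(x^k)\|^2\le2LF^k+D$. Together with (10) and (11), this yields

$$\delta\|\xi\|_w^2\le\frac{C\eta^2}n\Big(\frac1n\sum_i\|\mathsf G\nabla f_i(x)\|_w^2+\delta\sigma^2\Big)\le\frac{C\eta^2}n\big(\delta^2L\bar F+Z\big). \tag{12}$$

*Setting (A).* We follow Stich and Karimireddy (2019). The virtual iterate $y^k=x^k-e^k$ satisfies $y^{k+1}=y^k-\eta g^k$. Drop the index $k$ and write $\nabla=\nabla f(x^k)$. Assumption 1 gives

$$\mathrm E_k\|y^{k+1}\|^2\le\|y\|^2-2\eta F-\eta\mu\|x\|^2+2\eta\langle\nabla,e\rangle+\eta^2\|\nabla\|^2+\frac{\eta^2\sigma^2}n. \tag{13}$$

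We have $2\langle\nabla,e\rangle\le F+2L\|e\|^2$ and $\|x\|^2\ge\frac12\|y\|^2-\|e\|^2$. For $\eta L\le1/4$, the right side of (13) is therefore at most

$$(1-\rho)\|y\|^2-\tfrac\eta2F+3\eta L\|e\|^2+\eta^2\sigma^2/n.$$

Multiplying by $w_k$ and telescoping gives $\bar F\le2w_0r^0/\eta+6L\|e\|_w^2+2\eta\sigma^2/n$.

Since $e=\mathsf{qG}(\beta\eta g-\xi)$, estimates (11) and (12) give $\|e\|_w^2\le C\eta^2(\delta^2L\bar F+Z/n)$. If $\eta L\delta\le c_1$ for a small absolute constant $c_1$, the term in $\bar F$ can be moved to the left, and (5) follows.

*Setting (B).* We may assume $\eta L\delta>c_1$ and $\eta L\le1/4$. We now cancel the inner product in (13) using the decrease of $f$, as in heavy-ball analyses (Ghadimi et al., 2015). Put $u=\mathrm E_kp^k=e+\eta\nabla$. Then

$$2\eta\langle\nabla,e\rangle+\eta^2\|\nabla\|^2=\|u\|^2-\|e\|^2=2\eta\langle\nabla,u\rangle-\eta^2\|\nabla\|^2.$$

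By (9), the bound $\beta^2\le1-\alpha$, and smoothness,

$$\mathrm E_k\|e^{k+1}\|^2\le\|e\|^2+2\eta\langle\nabla,u\rangle-\eta^2\|\nabla\|^2-\alpha\|u\|^2+\frac{\eta^2\sigma^2}n+\mathrm E_k\|\xi^k\|^2,$$

$$\mathrm E_kF^{k+1}\le F-\alpha\langle\nabla,u\rangle+\frac L2\Big(\alpha^2\|u\|^2+\frac{\alpha^2\eta^2\sigma^2}n+\mathrm E_k\|\xi^k\|^2\Big).$$

For $\Phi^k=\|y^k\|^2+\|e^k\|^2+4\eta\delta F^k$, the inner products cancel:

$$\mathrm E_k\Phi^{k+1}\le\Phi-2\eta F-\eta\mu\|x\|^2-\frac\alpha2\|u\|^2-2\eta^2\|\nabla\|^2+\frac{3\eta^2\sigma^2}n+(1+2\eta L\delta)\,\mathrm E_k\|\xi^k\|^2.$$

Now $\frac\alpha2\|u\|^2+2\eta^2\|\nabla\|^2\ge\frac\alpha4\|e\|^2$. Also $\|y\|^2\le2\|x\|^2+2\|e\|^2$, so $\rho\Phi\le\eta\mu\|x\|^2+\frac\alpha4\|e\|^2+\frac\eta3F$. Hence

$$\mathrm E\Phi^{k+1}\le(1-\rho)\mathrm E\Phi^k-\eta\,\mathrm EF^k+3\eta^2\sigma^2/n+C\eta L\delta\,\mathrm E\|\xi^k\|^2.$$

Telescoping with $\Phi^0\le(1+2\eta\delta L)r^0$ gives

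$$\bar F\le C\Big[\Big(\frac1\eta+\delta L\Big)w_0r^0+\frac{\eta\sigma^2}n+L\delta\|\xi\|_w^2\Big]. \tag{14}$$

Insert (12). The coefficient of $\bar F$ on the right is $C\eta^2L^2\delta^2/n$, which is at most $1/2$ when $\eta\le c/(\Gamma L)$. This proves (5). ∎

### A.2 Proof of Theorem 2

We combine the instances of Section 3 using two observations.

First, replacing $f_i$ by $a^2f_i(\cdot/a)$ and $x^0$ by $ax^0$ multiplies all errors of a noiseless instance by $a^2$.

Second, instances can be placed on disjoint blocks of coordinates. This preserves both settings, and the errors, $r^0$, $D$ and $\sigma^2$ add up. A random sparsifier acts on each block as a random sparsifier. Extra coordinates with loss $\frac\mu2x^2$, started at zero, raise the dimension as needed.

Let $\Lambda=\log(\mu r^0/\epsilon)$, which exceeds a large constant, and let $T=\lceil N\Lambda\rceil$. If $\gamma L>4$, Lemma 7(i) proves the claim. Assume now that $\gamma L\le4$.

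The first block is the instance of Lemma 7(ii), scaled with $a^2=r^0/2$. Its error exceeds $\epsilon$ for all $k\le\min\{T,c_2\Lambda/\rho\}$, where $c_2$ is absolute. We may assume $c_2\Lambda\ge3$.

Let $C_1$ be a large absolute constant. If $\eta\le C_1\eta_\star$, then $1/\rho\ge\max\{6\delta,\,2/(C_1\mu\eta_\star)\}\ge cN$, and the first block suffices.

Otherwise $\eta$ exceeds $C_1$ times one of the three entries of $\eta_\star$, and we add a second block:

- For the second or third entry, use Lemma 7(iii).
- For the first entry in setting (A), we have $\eta L>C_1\alpha/2$. Use Theorem 6.
- For the first entry in setting (B), either $\eta L>C_1/2$ or $\eta L\delta/\sqrt n>C_1/2$. Use Theorem 6 or Theorem 5 (with $x^0=1$), respectively.

In the last two cases, scale the block with $a^2=r^0/2$. In every case the second block has error above $\epsilon$ for $3/\rho\le k\le T$, and the first block covers smaller $k$. ∎

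### A.3 Proof of Corollary 3

The entries for EF follow from Theorems 1 and 2. For DCSGD with $\eta=1/(2\delta_nL)$, the upper bound follows from the recursion $\mathrm E\|x^{k+1}\|^2\le(1-\eta\mu)\mathrm E\|x^k\|^2-\eta\mathrm EF^k$ of Horváth and Richtárik (2021, proof of Theorem 2).

For the lower bound, take $f_i(x)=\frac\mu2x_1^2+\frac L2x_2^2$ and a random sparsifier. Each step multiplies the second moment of a coordinate of curvature $\lambda$ by $1-2\eta\lambda+\delta_n\eta^2\lambda^2$. If $\eta\ge2/(\delta_nL)$, this factor is at least $1$ for $\lambda=L$. Otherwise it is at least $1-4/(\delta_n\kappa)$ for $\lambda=\mu$. ∎

### A.4 Proof of Lemma 4, and Three Auxiliary Lemmas

The case $k=0$ is immediate. For $k\ge1$, (9) gives $p^k=\beta p^{k-1}-\xi^{k-1}+\eta g^k$ and $\alpha p^{k-1}=-(x^k-x^{k-1})-\xi^{k-1}$. Thus $\alpha p^k=-\beta(x^k-x^{k-1})-\xi^{k-1}+\gamma g^k$. Substituting into (9) gives (7). ∎

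Suppose now that $f$ is quadratic. Consider an eigendirection of curvature $\lambda\ge\mu$, put $s=\gamma\lambda$, and consider the recursion

$$z_{j+1}=(1+\beta-s)z_j-\beta z_{j-1}. \tag{15}$$

Let $U$ be its solution with $U_{-1}=0$ and $U_0=1$. Put $Q_j=U_j-U_{j-1}$ and $P_j=U_j-\beta U_{j-1}$ for $j\ge0$. Both solve (15) and start at $1$, and $P$ extends to the solution with $P_{-1}=P_0=1$. In this direction, (7) gives

$$x^k=P_kx^0-\sum_{t<k}\big(\gamma U_{k-1-t}\,\zeta^t+Q_{k-1-t}\,\xi^t\big), \tag{16}$$

and all terms are orthogonal in $L^2$. For a sequence $K$, write $|K|_\rho^2=\sum_{j\ge0}(1-\rho)^{-j}K_j^2$.

**Lemma 9.** *If $s\le1$, then $\sum_jU_j^2\ge\frac1{2\alpha s}$, $\ |U|_\rho^2\le\frac3{\alpha s}$ and $|Q|_\rho^2\le\frac C\alpha$.*

*Proof.* Let $V_{j+1}=aV_j-bV_{j-1}$ with $V_{-1}=0$, $V_0=1$, $0\le b<1$ and $0\le a<1+b$. The standard variance formulas for a second-order autoregression give

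$$\sum_jV_j^2=\frac{1+b}{(1-b)(1+b-a)(1+b+a)},\qquad\sum_j(V_j-V_{j-1})^2=\frac2{(1-b)(1+b+a)}.$$

Taking $V=U$ proves the first claim.

Next take $V_j=r^jU_j$ with $r=(1-\rho)^{-1/2}\le1+\rho$. Then $a=r(1+\beta-s)$ and $b=r^2\beta$. We have $1-b\ge3\alpha/4$ and

$$1+b-a=rs-(r-1)(1-\beta r)\ge s-\rho\alpha\ge s/2.$$

This proves the second claim. The third follows from $r^jQ_j=(V_j-V_{j-1})-(r-1)V_{j-1}$ and $\rho^2\le s/24$. ∎

Put $M=8\lceil1/\alpha\rceil$, so that $8/\alpha\le M\le12/\alpha$. The next lemma says that a solution of (15) cannot die out within $O(M)$ steps, whatever its initial velocity.

**Lemma 10.** *Let $s\le1$ and let $(z_j)_{j\ge0}$ solve (15). For every integer $a\in[0,6M]$,*

$$\sum_{j=a}^{a+M-1}|z_j|\ge cM|z_0|,\qquad\sum_{j=a}^{a+M-1}z_j^2\ge cMz_0^2.$$

*Proof.* The companion matrix of (15) has determinant $\beta$ and eigenvalues of modulus at most $1$. The Cayley–Hamilton theorem, applied to its $j$-th power, gives

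$$\beta^j|z_b|\le2|z_{b+j}|+|z_{b+2j}|\qquad(b,j\ge0). \tag{17}$$

With $j=M/8$, this shows that one of $|z_{b+M/8}|$ and $|z_{b+M/4}|$ is at least $c|z_b|$. Starting from $b=0$, at most $48$ such moves reach an index $b\in[a,a+M/4)$ with $|z_b|\ge c|z_0|$. Summing (17) over $1\le j\le M/4$ gives the first claim. Cauchy–Schwarz gives the second. ∎

**Lemma 11.** *Let $\theta$ be uniform on $[\theta_0,2\theta_0]$, let $a>0$, and let $\varphi$ be nondecreasing with values in an interval of length $\pi$. With probability at least $3/4$,*

$$|\sin(a\theta+\varphi(\theta))|\ge t:=\min\{1,a\theta_0\}/48.$$

*Proof.* The range of the phase meets at most $a\theta_0/\pi+3$ of the intervals on which $|\sin|<t$. Each has length at most $\pi t$, so its preimage has length at most $\pi t/a$. The failure probability is at most $(1+3\pi/(a\theta_0))t\le(1+3\pi)/48<1/4$. ∎

### A.5 Proof of Theorem 5

Here $f$ is quadratic and $s=\gamma h\le1$. Fix a time $k\ge0$ and an integer $\ell\in[3M,6M]$. By (7), the sequence $z_\tau=\mathrm E_kx^{k+\tau}$, $\tau\ge0$, solves (15) with $z_0=x^k$.

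Take a pair of nodes with $\nu_i=1$ and $\nu_j=-1$, and put $d^t=p_i^t-p_j^t$. Since $f_i'(x)-f_j'(x)=h|x|$, (9) gives

$$d^{t+1}=\beta d^t+\eta h|x^{t+1}|-(\xi_i^t-\xi_j^t).$$

Let $b_\tau=\beta^{-\tau}\mathrm E_kd^{k+\tau}$. By Jensen's inequality,

$$b_\tau-b_{\tau-1}=\beta^{-\tau}\eta h\,\mathrm E_k|x^{k+\tau}|\ge\eta h|z_\tau|.$$

Split the integers in $[\ell-3M,\ell)$ into three consecutive windows $I_1,I_2,I_3$ of length $M$. The sequence $b$ is nondecreasing, and by Lemma 10 it rises by at least $c\eta hM|x^k|$ across $I_2$. Consequently $|b_\tau|\ge\frac c2\eta hM|x^k|$ throughout $I_1$ or throughout $I_3$.

Lemma 10, applied to $Q$, shows that $Q_{\ell-1-\tau}^2$ sums to at least $cM$ over each of these two windows. Since $\beta^\tau\ge c$ for $\tau\le6M$, we obtain, almost surely,

$$\sum_{\tau=0}^{\ell-1}Q_{\ell-1-\tau}^2\,\mathrm E_k(d^{k+\tau})^2\ge\sum_{\tau=0}^{\ell-1}Q_{\ell-1-\tau}^2\,\beta^{2\tau}b_\tau^2\ge c\,\eta^2h^2M^3(x^k)^2. \tag{18}$$

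Equality in (10) and the bound $(p_i^t)^2+(p_j^t)^2\ge(d^t)^2/2$ give

$$\mathrm E(\xi^t)^2\ge\frac{\alpha^2(\delta-1)}{2n^2}\sum_{\text{pairs}}\mathrm E(d^t)^2. \tag{19}$$

There are at least $n/3$ pairs. Combining (16), (18) and (19), and using $M\ge8/\alpha\ge4\delta$, we find

$$\mathrm E(x^{k+\ell})^2\ge\sum_{\tau=0}^{\ell-1}Q_{\ell-1-\tau}^2\,\mathrm E(\xi^{k+\tau})^2\ge c\,\frac{\eta^2L^2\delta^2}n\,\mathrm E(x^k)^2\ge2\,\mathrm E(x^k)^2.$$

Every integer $k\ge3M$ is a sum of integers from $[3M,6M]$, with at least $k/(6M)\ge\alpha k/72$ summands. Iterating the last inequality proves the theorem. ∎

### A.6 Proof of Theorem 6

*An undamped orbit.* Let $\theta_0=\sqrt{\gamma L}/4\le1/2$, and take $m$ equally spaced points $\theta_j\in[\theta_0,2\theta_0]$. Let $H$ be diagonal with entries $4\sin^2(\theta_j/2)/\gamma\in[L/20,L/4]$. Define $z^k\in\mathbb R^m$ by

$$z^k_j=m^{-1/2}\cos\big((k+\tfrac12)\theta_j\big),\qquad v^k=z^k-z^{k-1}.$$

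Then $v^0=0$ and

$$z^{k+1}=z^k+v^k-\gamma Hz^k. \tag{20}$$

Put $\tau_k=\theta_0\min\{1,k\theta_0\}$. The identity

$$z_j^k-z_j^l=-2m^{-1/2}\sin\frac{(k+l+1)\theta_j}2\,\sin\frac{(k-l)\theta_j}2$$

shows that $\|v^k\|\le4\tau_k$.

As $m\to\infty$, squared norms converge to averages over a uniform $\theta\in[\theta_0,2\theta_0]$. Applying Lemma 11 to both sine factors bounds the limit of $\|z^k-z^l\|$ below by $c\tau_k$ for $0\le l<k$. The limit of $\|z^k\|$ is at least $c$. This is immediate if $(k+\frac12)\theta_0\le\frac12$, and it follows from Lemma 11 otherwise. We can therefore fix $m$ so that, for an absolute $c_0\in(0,1]$,

$$\|z^k\|\ge c_0\quad(0\le k\le T),\qquad\|z^k-z^l\|\ge c_0\tau_k\quad(0\le l<k\le T).$$

*Cancelling the friction.* Let $r_k=c_0\tau_k/3$. The balls $B(z^k,r_k)$, $1\le k\le T$, are disjoint, avoid $z^0$, and lie in $\{\|z\|\ge c_0/2\}$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

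$$\phi(z)=\tfrac12z^\top Hz+\psi(z),\qquad\psi(z)=-\frac1\eta\sum_{k=1}^T\langle v^k,z-z^k\rangle\,\chi\Big(\frac{\|z-z^k\|^2}{r_k^2}\Big).$$

Then $\nabla\phi(z^k)=Hz^k-v^k/\eta$ for $0\le k\le T$. So (20) is exactly the heavy-ball recursion $z^{k+1}=z^k+\beta v^k-\gamma\nabla\phi(z^k)$, started from rest.

*Checking the assumptions.* At most one bump is active at any point, and $\|v^k\|\le Cr_k\le C\theta_0$. Hence $|\psi|$ and $\|\nabla\psi\|$ are at most $C\theta_0/\eta$, and $\|\nabla^2\psi\|\le C/\eta$. Since $\psi$ vanishes for $\|z\|<c_0/2$,

$$|\psi(z)|\le\omega L\|z\|^2,\qquad\|\nabla\psi(z)\|\le\omega L\|z\|,\qquad\omega:=C\sqrt{\alpha/(\eta L)}.$$

The hypothesis $\eta L\ge C\alpha$ ensures $\omega\le1/160$. Both $\phi(z)$ and $\langle\nabla\phi(z),z\rangle-\phi(z)$ are then at least

$$\tfrac12z^\top Hz-2\omega L\|z\|^2\ge\tfrac L{80}\|z\|^2\ge\tfrac\mu2\|z\|^2.$$

Furthermore,

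$$\|\nabla\phi(z)\|^2\le\tfrac L2z^\top Hz+2\omega^2L^2\|z\|^2\le Lz^\top Hz-2\omega L^2\|z\|^2\le2L\phi(z).$$

Thus $\phi$ satisfies Assumptions 1 and 3 with minimizer $0$. If $\eta L\ge C$, then also $\frac L{40}I\preceq\nabla^2\phi\preceq LI$.

*Averaging out the compression noise.* Define $W:\mathbb R^{m\times R}\to\mathbb R^m$ by $(Wx)_j=R^{-1/2}\sum_{r\le R}x_{j,r}$, so that $WW^\top=I$. Let

$$f_i(x)=f(x)=\phi(Wx)+\tfrac\mu2\|x-W^\top Wx\|^2,\qquad x^0=W^\top z^0.$$

As an orthogonal sum, $f$ satisfies Assumptions 1 and 3, and it is $L$-smooth and $\mu$-strongly convex whenever $\phi$ is. By (7), $Wx^k$ follows the heavy-ball recursion for $\phi$ with perturbation $-W(\xi^k-\xi^{k-1})$. The covariance bound in Definition 2 gives

$$\mathrm E\|W\xi^k\|^2\le\frac{2\alpha^2(\delta-1)}{Rn^2}\sum_i\mathrm E\|p_i^k\|^2.$$

The gradient of $f$ vanishes at $0$ and is $(L+C/\eta)$-Lipschitz for every $R$. By (9) and (10), the moments $\mathrm E\|p_i^k\|^2$ for $k\le T$ are therefore bounded uniformly in $R$ and in the sparsifier. Induction on $k$ shows that $Wx^k\to z^k$ in $L^2$ as $R\to\infty$, uniformly in the sparsifier. For large $R$ and all $k\le T$,

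$$\mathrm Ef(x^k)\ge\tfrac L{80}\,\mathrm E\|Wx^k\|^2\ge c_0^2L/160.\qquad∎$$

### A.7 Proof of Lemma 7

In parts (i) and (ii) we use $\mathrm Ef(x^k)\ge f(\mathrm Ex^k)$. By (16), $\mathrm Ex^k=P_kx^0$ in each eigendirection.

*(i)* Take $f_i=\frac L2x^2$ and $x^0=1$. Since $s>4$, we have $|P_{k+1}|\ge(1+\beta)|P_k|-\beta|P_{k-1}|$. By induction, $|P_k|$ is nondecreasing, and so $|P_k|\ge1$.

*(ii)* Suppose first that $\eta\mu\le\alpha/4$, so that $\eta\mu\le3\rho$. Take $f_i=\frac\mu2x^2$ and $x^0=1$. The means evolve by $p=e+\eta\mu x$, $x^+=x-\alpha p$ and $e^+=\beta p$. The condition $0\le e\le x/2$ is preserved, because

$$(2-\alpha)p\le(2-\alpha)\big(\tfrac12+\tfrac\alpha4\big)x\le x.$$

Hence $y=x-e$ lies in $[x/2,x]$ and satisfies $y^+=y-\eta\mu x\ge(1-2\eta\mu)y$. This gives $P_k\ge(1-2\eta\mu)^k\ge e^{-C\rho k}$.

Suppose next that $\eta\mu>\alpha/4$, so that $\rho=\alpha/12$. Put $\theta_0=2\sqrt{\gamma\mu}\in(\alpha,\frac12]$. For $\theta\in[\theta_0,2\theta_0]$, define the curvature $\lambda(\theta)$ by

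$$\gamma\lambda(\theta)=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2(\theta/2).$$

Then $\lambda(\theta)\in[\mu,20\mu]$, and solving (15) gives

$$\beta^{-k/2}P_k=\cos k\theta+b(\theta)\sin k\theta,\qquad b(\theta)=\frac{\cos\theta-\sqrt\beta}{\sin\theta}.$$

Here $|b|\le\theta/\sin\theta\le2$ and $b'=(\sqrt\beta\cos\theta-1)/\sin^2\theta<0$.

If $k\theta_0\le1/8$, then $\beta^{-k/2}P_k\ge0.4$. Otherwise we use $\beta^{-k/2}|P_k|\ge|\sin(k\theta+\frac\pi2-\arctan b(\theta))|$ and Lemma 11. In both cases the average of $P_k^2$ over $\theta$ is at least $c\beta^k$.

Now take the diagonal quadratic with curvatures $\lambda(\theta_j)$ at $m$ equally spaced points, and let $x^0=m^{-1/2}(1,\dots,1)$. For large $m$, we get $f(\mathrm Ex^k)\ge c\mu\beta^k\ge c\mu e^{-C\rho k}$ for all $k\le T$.

*(iii)* With $h$ and $\nu_i$ as in (8), let

$$f_i(x)=\frac h2\Big(x+\frac{\nu_i\sqrt D}{2h}\Big)^2,\qquad x^0=0,$$

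and let the $\zeta_i^k$ be independent and uniform on $\{\pm\sigma\}$. The heterogeneity is at most $D$. For a pair of nodes, the difference $d=p_i-p_j$ equals

$$\eta\,\mathsf G(\sqrt D+\zeta_i-\zeta_j)-\mathsf{qG}(\xi_i-\xi_j),$$

with $\mathsf G$ and $\mathsf q$ as in A.1. By orthogonality, $\mathrm E(d^t)^2\ge c\eta^2(D/\alpha^2+\sigma^2/\alpha)$ for $t\ge M$.

Let $k\ge3/\rho$, so that $k\ge3M$. By (16), (19) and Lemma 10,

$$\mathrm E(x^k)^2\ge\sum_{j<M}Q_j^2\,\mathrm E(\xi^{k-1-j})^2\ge\frac{c\,\delta\eta^2}n\Big(\frac D\alpha+\sigma^2\Big)\ge\frac{c\,\eta^2Z}n.$$

Lemma 9 gives $\sum_{j<k}U_j^2\ge(\frac12-3e^{-\rho k})/(\alpha s)\ge1/(4\alpha s)$. Hence (16) also yields

$$\mathrm E(x^k)^2\ge\frac{\gamma^2\sigma^2}{4\alpha sn}=\frac{\eta\sigma^2}{4hn}.$$

Averaging the two bounds and multiplying by $h/2$ proves the claim. ∎

### A.8 Proof of Proposition 8

Write $\nabla f_i(x)=A_ix+b_i$ and $A=\frac1n\sum_iA_i$. The assumptions give $A\succeq\mu I$ and $\frac1n\sum_i\|b_i\|^2\le D$. Convolving an orthogonal sequence with a kernel $K$ multiplies $\|\cdot\|_w$ by at most $|K|_\rho$.

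In an eigendirection of $A$ with curvature $\lambda$, Lemma 9 and the identity $P=Q+\alpha\mathsf qU$ give

$$\lambda|U|_\rho^2\le3\delta^2/\eta,\qquad|Q|_\rho^2\le C\delta,\qquad\lambda|P|_\rho^2\le C(\delta L+1/\eta).$$

Inserting these into (16) and summing over directions proves (14).

It remains to improve (12). Applying $\mathsf G$ to (16) replaces the three kernels by $\mathsf GP=U$, $\gamma\mathsf GU$ and $\mathsf GQ=U-\alpha\mathsf{qG}U$. By the calculation behind (11), their norms are at most $|U|_\rho$, $C\eta|U|_\rho$ and $C|U|_\rho$. Therefore

$$\|A^{1/2}\mathsf Gx\|_w^2\le\frac{C\delta^2}\eta\Big(w_0r^0+\frac{\eta^2\sigma^2}n+\|\xi\|_w^2\Big).$$

Since $\frac1n\sum_iA_i^2\preceq LA$, we have $\frac1n\sum_i\|\mathsf G\nabla f_i(x)\|_w^2\le2L\|A^{1/2}\mathsf Gx\|_w^2+2\delta^2D$. The first inequality in (12) now gives

$$\delta\|\xi\|_w^2\le\frac{C\eta L\delta}n\Big(\delta w_0r^0+\frac{\eta^2\delta\sigma^2}n+\delta\|\xi\|_w^2\Big)+\frac{C\eta^2Z}n.$$

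For $\eta\le c/(\delta_nL)$, the leading factor is at most $1/2$. Hence $\delta\|\xi\|_w^2\le C(\delta w_0r^0+\eta^2Z/n)$, and (14) gives (5). ∎
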